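# On the choice of the penalty norm for Gaussian equality constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** An exact penalty method can be caught at an infeasible strict local minimizer of the constraint violation $\|c(x)\|$. We determine how the number of these points depends on the norm when $c$ consists of $m$ independent Gaussian functions on $\mathbb R^n$ with covariance $\exp(-|x-y|^2/2)$, and $2\le m\le n$. For $m=n\to\infty$, the number per solution of $c(x)=0$ is $n^{(1+o(1))\log_3 n}$ for the $L_\infty$ norm and $n^{(1/4+o(1))\log_3 n}$ for the $L_1$ norm. For the $L_p$ norm with fixed $1<p<\infty$ it stays between two positive constants. For all $2\le m\le n$, up to a factor polynomial in $n$, no norm has more of these points than $L_\infty$ and none has fewer than $L_2$. The leading term of the gap between these two norms vanishes when $n-m$ reaches $2\log_3 n$.

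*Mathematics Subject Classification (2020):* 65K05, 90C30, 60G60, 60B20

## 1. Introduction

The subject of this paper is the equality constrained problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,m, \tag{1.1}$$

and its exact penalty function

$$P_\sigma(x)=f(x)+\sigma\|c(x)\|, \tag{1.2}$$

where $\|\cdot\|$ is a norm on $\mathbb R^m$.

Different algorithms use different norms in (1.2). Fletcher's S$l_1$QP method [14] uses $L_1$, and the framework of Burke [9] allows any norm. Yuan [27] chooses $L_\infty$, on the ground that the constraints with the largest residuals should have the most informative linearizations. Such methods may approach an infeasible point that is stationary for $\|c(x)\|$. This outcome is analyzed by Burke and Han [11], and Burke, Curtis and Wang [10] show how to detect it rapidly.

Yuan makes two remarks about the norm. His convergence results hold for every norm [27, Sect. 1], but an infeasible stationary point for $L_\infty$ need not be one for $L_1$ [27, Sect. 3]. Thus the theorems read alike for all norms, while the set of failures that they permit varies. We ask how much it varies. Which norms create the most infeasible local minimizers, which create the fewest, and how large is the difference? We answer these questions for the standard Gaussian model of a smooth function.

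Critical points of a single Gaussian function have been counted with the Kac–Rice formula by Fyodorov [15], Dedieu and Malajovich [13], and Auffinger, Ben Arous and Černý [5]. The work closest to ours concerns the least squares residual of random systems. Fyodorov and Tublin [16] treat linear equations on a sphere. Kent-Dobias [17] computes exponential growth rates for nonlinear Gaussian equations by methods of statistical physics, and Montanari and Subag [20] analyze algorithms for such equations. Exponential rates for smooth empirical risks are studied in [19] and [4]. Dependence on the norm is studied in [18] for a different count, that of the complex critical points of the distance to a variety.

We know of no earlier count for the $L_\infty$ or $L_1$ residual of a nonlinear Gaussian system, and of no comparison over all norms. Exponential rates would not separate the norms, because the differences turn out to be subexponential.

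Let $\nu$ be the mean number, per unit volume, of infeasible strict local minimizers of $\|c(x)\|$, and let $\nu_p$ be its value for the $L_p$ norm. For the Gaussian constraints of Assumption 2.1, with $2\le m\le n$, we prove that every norm satisfies

$$n^{-C}\nu_2\le\nu\le n^{C}\nu_\infty, \tag{1.3}$$

where $C$ is an absolute constant. With $r=n-m$ and $\ell=\log_3 n$, we also prove that, as $n\to\infty$,

$$\log_3\frac{\nu_\infty}{\nu_2}=\Big(\ell-\frac r2\Big)_+^2+o(\ell^2),\qquad \log_3\frac{\nu_1}{\nu_2}=\frac14(\ell-r)_+^2+o(\ell^2). \tag{1.4}$$

When $m=n$ and $1<p<\infty$ is fixed, $\nu_p$ has the same order as the density of solutions.

The base 3 comes from a competition between two effects. Let $m=n$, and consider $L_\infty$ minimizers at which $k$ residuals are smaller in modulus than the others. The choice of these residuals contributes a factor of about $n^k$. The second order condition requires a random symmetric matrix of order $k+1$ to be positive definite, which has probability about $3^{-k^2/4}$. The product is largest near $k=2\log_3 n$.

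Section 2 describes the model, and Sect. 3 derives counting formulae. Bounds for an arbitrary norm are proved in Sect. 4. The $L_p$ norms with $1<p<\infty$ are treated in Sect. 5, and the $L_\infty$ and $L_1$ norms in Sect. 6. Section 7 discusses the scope of the results.

## 2. The model

We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the volume of a set in its own dimension. The unit ball of $\|\cdot\|$ is $K$, and $A(x)$ is the $n\times m$ matrix with columns $\nabla c_i(x)$. We keep the notation $r=n-m$ and $\ell=\log_3n$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

The following assumption holds in Sects. 2–6.

**Assumption 2.1.** *We have $2\le m\le n$, and $c_1,\dots,c_m$ are independent centred Gaussian fields on $\mathbb R^n$ with $E\,c_i(x)c_i(y)=\exp(-|x-y|^2/2)$.*

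These fields are almost surely smooth.

**Definition 2.2.** A point $x^*$ is called a *trap* if $c(x^*)\ne0$ and $x^*$ is a strict local minimizer of $\|c(x)\|$.

A trap is an infeasible stationary point in the sense of [27, Definition 3.2], taken in the norm $\|\cdot\|$. That is, $A(x^*)u=0$ for some unit outer normal $u$ of $K$ at $c(x^*)/\|c(x^*)\|$. The next elementary lemma shows that raising the penalty parameter does not release a short step descent method from a trap.

**Lemma 2.3.** *Let $x^*$ be a trap and let $f$ be continuous. For every small $\Delta>0$ there are a neighbourhood $U$ of $x^*$ and a number $\bar\sigma>0$ with the following property. If $x_1\in U$, $\bar\sigma\le\sigma_1\le\sigma_2\le\cdots$, $|x_{i+1}-x_i|\le\Delta$ and $P_{\sigma_i}(x_{i+1})\le P_{\sigma_i}(x_i)$ for all $i$, then $|x_i-x^*|<\Delta$ for all $i$.*

*Proof.* Put $v=\|c\|-\|c(x^*)\|$, and let $\Delta$ be so small that $v>0$ for $0<|x-x^*|\le2\Delta$. Let $2\eta$ be the minimum of $v$ on the shell $\Delta\le|x-x^*|\le2\Delta$. Let $f_0$ and $f_1$ be the minimum and maximum of $f$ on the ball $|x-x^*|\le 2\Delta$. Take $U=\{x:|x-x^*|<\Delta,\ v(x)<\eta\}$ and $\bar\sigma=1+(f_1-f_0)/\eta$.

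While the iterates lie in the ball, $v(x_i)+(f(x_i)-f_0)/\sigma_i$ does not increase, so $v(x_i)<2\eta$. Hence no iterate enters the shell, and the steps are too short to cross it. □

Let $\nu(K)$ be the expected number of traps in a unit cube. For $m=n$, let $\nu_{\rm sol}$ be the expected number of zeros of $c$ there. Both will be seen to be finite. The field $c$ is stationary and ergodic [1, Sect. 6.5]. Therefore $\nu(K)/\nu_{\rm sol}$ is also the almost sure limit, as $T\to\infty$, of the ratio of traps to solutions in $[-T,T]^n$.

Let $W_j$ be a symmetric $j\times j$ matrix with density proportional to $\exp(-|W_j|^2/4)$. For a unit vector $u\in\mathbb R^m$, let the columns of $Q$ be an orthonormal basis of $u^\perp$, and put

$$G=Q^TA(x)^T,\qquad H=\sum_i u_i\nabla^2c_i(x)=W-(u^Tc(x))I. \tag{2.1}$$

Differentiation of the covariance shows that $c(x)$, $A(x)u$, $G$ and $W$ are independent. The first three have independent standard normal entries, and $W$ is distributed as $W_n$.

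We use four known results.

(A) *The Kac–Rice formula* ([3, Theorem 2.2 and Sect. 7], [6, Theorem 6.4]). Let $Y$ be a $C^1$ Gaussian field from an $N$-dimensional Riemannian manifold to $\mathbb R^N$, with each $Y(\xi)$ nondegenerate. Then its zeros are almost surely locally finite, and

$$E\sum_{Y(\xi)=0}\varphi(\xi)=\int p_{Y(\xi)}(0)\,E\big[\,|\det Y'(\xi)|\,\varphi(\xi)\ \big|\ Y(\xi)=0\big]\,d\xi. \tag{2.2}$$

Our weights $\varphi\ge0$ are Borel functions of $\xi$ and of the derivatives of $c$ up to order two. The formula extends from continuous weights to these because both sides are measures.

(B) As $j\to\infty$, $P(W_j\succ0)=3^{-j^2/4+o(j^2)}$. The constant is due to Dean and Majumdar [12]; see [7, 8] for the rigorous theory.

(C) For $1\le i\le N$, the $i$th smallest singular value of an $N\times N$ standard Gaussian matrix is at most $Ci/\sqrt N$ with probability at least $1-e^{-\kappa i}$ ([24], [26, Theorem 1.6]).

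(D) Let $V$ be a standard Wishart matrix of order $k$ with $N$ degrees of freedom [21, Sect. 3.2]. Then $\det V$ is distributed as a product of independent variables $\chi^2_N,\dots,\chi^2_{N-k+1}$, and $EV^{-1}=I/(N-k-1)$ if $N>k+1$. The Schur complement of a principal block of order $i$ is Wishart with $N-i$ degrees of freedom.

For symmetric $M$, let $\det_+M$ be $\det M$ if $M\succ0$, and zero otherwise. Define

$$D_j(s)=E\det{}_+(W_j-sI),\qquad D_j=D_j(0).$$

Let $E^*$ denote expectation after the law of $W_j$ is weighted by $\det_+W_j/D_j$. By homogeneity, under this law $|W_j|^2/2$ is $\chi^2_{j(j+3)/2}$ and is independent of

$$\omega=\operatorname{tr}W_j/|W_j|\in[1,\sqrt j\,].$$

In particular $E^*|W_j|\le2j$.

**Lemma 2.4.** *For $j\ge1$ and $s\ge0$,*

$$D_j(s)=D_je^{-js^2/4}E^*e^{-s\omega|W_j|/2}\ge D_je^{-js^2/4}E^*e^{-sj\omega}, \tag{2.3}$$

$$D_j=3^{-j^2/4+o(j^2)},\qquad E(\det{}_+W_j)^{3/2}\le Ce^{-\kappa j^2}, \tag{2.4}$$

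$$D_{j+1}\le Ce^{-\kappa j}D_j. \tag{2.5}$$

*Proof.* Translation of the density by $sI$, followed by Jensen's inequality in $|W_j|$, gives (2.3). The same argument gives $D_j\ge P(W_j\succ I)\ge P(W_j\succ0)e^{-j^{3/2}-j/4}$. Conversely, $\det_+W_j\le(|W_j|/\sqrt j)^j\,1\{W_j\succ0\}$. The two factors are independent, and any fixed moment of the first is $e^{O(j\log(j+1))}$. Thus (B) implies (2.4).

Bordering $W_j$ shows that $D_{j+1}/D_j=E^*E(w-b^TW_j^{-1}b)_+$, with independent $w\sim N(0,2)$ and $b\sim N(0,I)$. The inner expectation is at most 1, and the event $|W_j|>2j$ has weighted probability at most $Ce^{-\kappa j}$. Outside this event the mean eigenvalue of $W_j$ is at most $2\sqrt j$.

Take $\lambda=\sqrt j/4$. Since $y_+\le e^{\lambda y}/\lambda$ and $\log(1+2\lambda/y)$ is convex for $y>0$, the inner expectation is then at most

$$4e^{\lambda^2}\det(I+2\lambda W_j^{-1})^{-1/2}\le4e^{j/16}(5/4)^{-j/2}.$$

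This proves (2.5). □

From now on $0\le k\le m-1$, and **$j$ always stands for $r+1+k$**. Put

$$Z=(2\pi)^{-(n+m)/2}\,n!\,|S^{m-1}|,\qquad a_k=ZD_j/j!.$$

Iteration of (2.5) gives

$$a_k\le\big(Ce^{-\kappa(r+k)}\big)^ka_0. \tag{2.6}$$

Hence for each $b>0$ there is a constant $\Lambda_b$ such that

$$n^{bk}a_k\le2^{-k}a_0\quad\text{whenever } r+k\ge\Lambda_b\ell. \tag{2.7}$$

By (2.4), uniformly for $r+k=O(\ell)$,

$$\log_3(a_k/a_0)=-rk/2-k^2/4+o(\ell^2). \tag{2.8}$$

If $m=n$, then (2.2) and (D) give $\nu_{\rm sol}=\pi^{-(n+1)/2}\Gamma((n+1)/2)$, which equals $Z/n$ by the duplication formula. Since $D_1=\pi^{-1/2}$, we obtain

$$\nu_{\rm sol}=\sqrt\pi\,a_0/n. \tag{2.9}$$

## 3. Infeasible stationary points

The function $\|c(x)\|$ is neither Gaussian nor, in general, smooth. We therefore count stationary points together with their multipliers, as zeros of a Gaussian field in more variables. A related lifting is used for smooth losses in [4].

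Let $h(u)=\max_{z\in K}u^Tz$ be the dual norm. By Alexandrov's theorem, for almost every $u\in S^{m-1}$,

$$h(u+Qb)=z^T(u+Qb)+\tfrac12b^TRb+o(|b|^2), \tag{3.1}$$

where $z=\nabla h(u)\in\partial K$ and $R=R(u)\succeq0$. Note that $h=u^Tz\le|z|$. We write $E_u$ for the average over $S^{m-1}$. We call $K$ *smooth* if $h$ is $C^2$ away from the origin and $R\succ0$ everywhere.

For $G$ of rank $m-1$, symmetric $H$ and any $R\succeq0$, put $V=GG^T$ and $X=V^{-1/2}RV^{-1/2}$. Write $H$ in blocks, using an orthonormal basis of $\ker G$ followed by the columns of $G^TV^{-1/2}$. Define

$$M(H,G,R)=\begin{pmatrix}H_{00}&H_{01}X^{1/2}\\X^{1/2}H_{10}&I+X^{1/2}H_{11}X^{1/2}\end{pmatrix}.$$

If $R\succ0$, then $G^TR^{-1}G=0\oplus X^{-1}$ in this basis. So $M$ is congruent to $H+G^TR^{-1}G$, and

$$\det V\det M=\det R\,\det(H+G^TR^{-1}G). \tag{3.2}$$

By (D), $E\det V=n!/(r+1)!$. Let $\tilde P$ be the law of $(G,W)$ weighted by $\det V/E\det V$. Under $\tilde P$, the matrix $V$ is Wishart with $n+2$ degrees of freedom, while $W$ keeps its law and stays independent of $G$. Put

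$$\Psi(R,s)=\tilde E\det{}_+M(W-sI,G,R).$$

**Lemma 3.1.** *For every norm,*

$$\nu(K)\ge\frac Z{(r+1)!}\,E_u\int_0^\infty h\,e^{-t^2|z|^2/2}\,\Psi(tR,th)\,dt. \tag{3.3}$$

*If $K$ is smooth, or is the $L_p$ ball with $1<p<\infty$, then equality holds, and almost surely every infeasible local minimizer is a trap.*

*Proof.* Suppose first that $h$ is $C^2$. On $\mathbb R^n\times(0,\infty)\times S^{m-1}$ consider

$$Y(x,t,u)=(c(x)-tz(u),\ A(x)u).$$

Its zeros correspond to the infeasible stationary points, and its density at zero is $(2\pi)^{-(n+m)/2}e^{-t^2|z|^2/2}$. At a zero, $H=W-thI$ and

$$Y'(d,\tau,Qb)=\big(Q(Gd-tRb)-\tau z,\ Hd+G^Tb\big).$$

The component of the first entry along $u$ is $-\tau h$. By (3.2) and continuity in $R$,

$$|\det Y'|=h\left|\det\begin{pmatrix}H&G^T\\G&-tR\end{pmatrix}\right|=h\det V\,|\det M(H,G,tR)|.$$

Thus the right side of (3.3) is the density of zeros at which $G$ has full rank and $M\succ0$.

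Each such zero is a trap. Indeed, $H+G^T(tR+\epsilon I)^{-1}G\succ0$ for some $\epsilon>0$, by continuity. Put $b=(tR+\epsilon I)^{-1}Gd$ and $u'=u+Qb$. Then (3.1) gives

$$\begin{aligned}h(u')\big(\|c(x+d)\|-t\big)&\ge u'^Tc(x+d)-th(u')\\&=\tfrac12d^THd+b^TGd-\tfrac t2b^TRb+o(|d|^2)\\&\ge\tfrac12d^T\big(H+G^T(tR+\epsilon I)^{-1}G\big)d+o(|d|^2).\end{aligned} \tag{3.4}$$

Moreover $x$ determines $t$ and $u$, because $t=\|c(x)\|$, $\ker A(x)=\mathbb Ru$ and $u^Tc(x)>0$. This proves (3.3) when $h$ is $C^2$.

A convex function agrees locally with a $C^2$ function outside a set of arbitrarily small measure [2]. At almost every point of agreement, the two second order expansions coincide. Apply this to $h$ on affine hyperplanes. Up to a null set, the sphere splits into countably many Borel sets, on each of which $z$ and $R$ are those of a homogeneous $C^2$ function. The preceding count applies to each set, and (3.4) uses only (3.1). Hence (3.3) holds for every norm.

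Now let $K$ be smooth. The norm has gradient $u/h$ at $tz(u)$. Differentiating this relation shows that, at a zero of $Y$, the Hessian of $\|c(x)\|$ is $(H+G^T(tR)^{-1}G)/h$. So $M\succeq0$ at a local minimizer. By (2.2), almost surely no zero has $G$ rank deficient or $M$ singular. This gives the remaining assertions.

For the $L_p$ ball, the same argument applies at stationary points where no $c_i$ vanishes. Any other infeasible stationary point is a point of that kind for a proper subsystem. Each subsystem has countably many such points, and the remaining constraints, being independent of it, are almost surely nonzero there. So no other points occur. □

**Lemma 3.2.** *Let $K$ be a polytope. For a proper face $F$ of dimension $k$, let $N_F$ be its set of unit outer normals. Then $\nu(K)=\sum_F\nu_F$, where*

$$\nu_F=\frac Z{j!\,|S^{m-1}|}\int_{N_F}du\int_Fdz\int_0^\infty h\,t^ke^{-t^2|z|^2/2}D_j(th)\,dt. \tag{3.5}$$

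*Proof.* Apply (2.2) to $Y=(c(x)-tz,A(x)u)$, with $z$ in the affine hull of $F$ and $u$ in the relative interior of $N_F$. Every infeasible stationary point gives a zero with $z\in F$ for some $F$.

Let $T$ be the direction space of $F$. Let $G_F$ be the component of $A(x)^T$ in $T^\perp\cap u^\perp$; it has $m-1-k$ rows. In $\det Y'$, the variations of $z$ contribute $t^k$ and the variation of $t$ contributes $h$. Therefore

$$|\det Y'|=ht^k\left|\det\begin{pmatrix}H&G_F^T\\G_F&0\end{pmatrix}\right|=ht^k\det(G_FG_F^T)\,|\det H_F|,$$

where $H_F$ is the restriction of the form $H$ to $\ker G_F$. Given $Y=0$ and $G_F$, it is distributed as $W_j-thI$. Also $E\det(G_FG_F^T)=n!/j!$. So (3.5) is the density of zeros with $z\in F$ and $H_F\succ0$.

Almost surely no zero has $z$ on the relative boundary of $F$, or $G$ rank deficient, or $H_F$ singular. In particular $x$ determines $F$, $t$, $z$ and $u$. Near $x$, the set $\{y:c(y)\in\operatorname{span}F\}$ is a manifold with tangent space $\ker G_F$, and on it $\|c\|=u^Tc/h$. Thus $H_F\succ0$ is necessary for a trap.

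Conversely, $H_F\succ0$ implies $H+2\lambda G_F^TG_F\succ0$ for large $\lambda$. Put $u'=u+\lambda G_Fd$, regarding $G_Fd$ as a vector of $T^\perp\cap u^\perp$. Then $h(u')=z^Tu'$ for small $d$, and the calculation in (3.4) shows that $x$ is a trap. □

Let $e_k(R)$ be the $k$th elementary symmetric function of the eigenvalues of $R$. The next lemma bounds the smooth formula by a sum of the polyhedral type.

**Lemma 3.3.** *If $R\succ0$, $s\ge0$ and $M=M(W-sI,G,R)$, then*

$$\Psi(R,s)\le\sum_ke_k(R)\frac{(r+1)!}{j!}D_j(s), \tag{3.6}$$

$$\big(\tilde E(\det{}_+M)^{3/2}\big)^{2/3}\le C\sum_ke_k(R)e^{-\kappa k^2}. \tag{3.7}$$

*Proof.* For $\lambda>0$ and $g\ne0$ we claim that

$$\det{}_+(H+\lambda gg^T)\le\det{}_+H+\lambda|g|^2\det{}_+(H|_{g^\perp}). \tag{3.8}$$

With $\det$ in place of $\det_+$ this is an identity. If the left side of (3.8) is positive, then $H|_{g^\perp}\succ0$. So $H$ has at most one nonpositive eigenvalue, and $\det H\le\det_+H$. The claim follows.

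By orthogonal invariance we may take $R$ diagonal. Let $G_J$ be $G$ with the rows in $J$ deleted. Apply (3.8) to one row at a time, projecting the other rows onto $g^\perp$ in the second term. Together with (3.2), this gives

$$\det{}_+M\le\sum_J\Big(\prod_{i\in J}R_{ii}\Big)\frac{\det(G_JG_J^T)}{\det V}\det{}_+(H|_{\ker G_J}).$$

If $J$ has $k$ elements, then $H|_{\ker G_J}$ is distributed as $W_j-sI$, given $G$. Taking expectations gives (3.6).

Under $\tilde P$, the ratio of determinants is the reciprocal of a product of $k$ independent $\chi^2$ variables, each with at least 4 degrees of freedom, by (D). Since $E(\chi_4^2)^{-3/2}<1$, Minkowski's inequality and (2.4) give (3.7). □

## 4. Bounds for an arbitrary norm

We begin with the lower bound.

**Lemma 4.1.** *Every norm satisfies $\nu(K)\ge\kappa\,a_0\,m^{-1}(r+1)^{-3/2}$.*

*Proof.* Put $\epsilon=(r+1)^{-3/2}$. We first show that

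$$\Psi(R,s)\ge\kappa D_{r+1}\quad\text{if }\operatorname{tr}R\le\epsilon/20\text{ and }0\le s\le\epsilon. \tag{4.1}$$

Let $B=H_{01}X^{1/2}$ and $U=X^{1/2}H_{11}X^{1/2}$. By (D), $\tilde E\operatorname{tr}X=\operatorname{tr}R/(r+2)$. Given $G$, the mean of $|B|^2$ is $(r+1)\operatorname{tr}X$, and the means of $|U|$ and $|\operatorname{tr}U|$ are at most $(\sqrt2+1)\operatorname{tr}X$. By Markov's inequality, the event

$$|B|^2\le\epsilon/2,\qquad|U|\le1/2,\qquad|\operatorname{tr}U|\le1/2$$

has probability at least $1/2$. It is independent of $W_{00}$.

On this event $\det(I+U)\ge\exp(\operatorname{tr}U-|U|^2)\ge e^{-1}$, and the Schur complement of $I+U$ in $M$ is at least $W_{00}-2\epsilon I$. Since $D_{r+1}(2\epsilon)\ge e^{-3}D_{r+1}$ by (2.3), we obtain (4.1).

Restricting (3.3) to $t\le\epsilon/(20(\operatorname{tr}R+|z|))$ and using the Cauchy–Schwarz inequality, we find

$$\nu(K)\ge\kappa\epsilon a_0\,E_u\frac h{\operatorname{tr}R+|z|}\ge\kappa\epsilon a_0\frac{(E_u\sqrt h)^2}{E_u(\operatorname{tr}R+|z|)}. \tag{4.2}$$

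Put $\bar h=E_uh$, and let $g$ be a standard Gaussian vector in $\mathbb R^m$. The distributional Laplacian of $h$ is a positive measure whose absolutely continuous part has density $\operatorname{tr}R(g/|g|)/|g|$. Gaussian integration by parts gives $E|g|^{-1}E_u\operatorname{tr}R\le Eh(g)$, so $E_u\operatorname{tr}R\le m\bar h$.

Averaging $h(v)\ge|z^Tv|$ over unit vectors $v$ gives $|z|\le\sqrt{2m}\,\bar h$. The Poincaré inequality on the sphere then gives $E_uh^2\le\bar h^2+2m\bar h^2/(m-1)\le5\bar h^2$. By Hölder's inequality, $(E_u\sqrt h)^2\ge\bar h^3/E_uh^2\ge\bar h/5$. Substitution in (4.2) completes the proof. □

For the upper bound we need a curvature estimate that is independent of the shape of $K$. The change of variables below is a Gaussian form of the one behind Steiner's formula and the Wills functional; compare [22, 25].

**Lemma 4.2.** *If $K$ is smooth and $\lambda>0$, then*

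$$E_u\int_0^\infty h\,t^ke_k(R)\,e^{-\lambda th-t^2|z|^2/2}\,dt\le8m^{3/2}\max\{m/\lambda,\sqrt{2m}\}^k.$$

*Proof.* The left side decreases with $\lambda$, so we may assume $\lambda\le\sqrt{m/2}$. For $\tau>0$, the map $g\mapsto g+\tau\nabla h(g)$ is injective on $\mathbb R^m\setminus\{0\}$, because $h$ is convex. Its Jacobian is $\det(I+\tau R/|g|)\ge(\tau/|g|)^ke_k(R)$. Its image has Gaussian measure at most 1. With $h$, $z$ and $R$ evaluated at $u=g/|g|$, this gives

$$E\Big[(\tau/|g|)^ke_k(R)\,e^{-\tau|g|h-\tau^2|z|^2/2}\Big]\le1.$$

The integrand is convex and decreasing in $|g|$, and $E|g|\le\sqrt m$. So we may replace $|g|$ by $\sqrt m$. The choice $\tau=\lambda t/\sqrt m$ yields

$$t^kE_u\Big[e_k(R)\,e^{-\lambda th-t^2|z|^2/4}\Big]\le(m/\lambda)^k. \tag{4.3}$$

By John's theorem there is a centred ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt m\,\mathcal E$. Let its semi-axes be $\rho_1,\dots,\rho_m$. Given $u$, write $z=z'+z''$, where $z'$ is the component along the axes with $\rho_i\ge2|z|$. Then $2z'\in\mathcal E$, so $u^Tz'\le h/2$. It follows that $h\le2|z''|\le2\sqrt m\,\rho_i$ for some $i$ with $\rho_i<2|z|$. Therefore

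$$\int_0^\infty\sup_u\big(he^{-t^2|z|^2/4}\big)\,dt\le2\sqrt m\sum_i\int_0^\infty\rho_ie^{-t^2\rho_i^2/16}\,dt\le8m^{3/2}.$$

This inequality and (4.3) prove the lemma. □

Define $\theta_k=E^*(j\omega)^{-k}$, so that $j^{-3k/2}\le\theta_k\le1$.

**Lemma 4.3.** *Every norm satisfies*

$$\nu(K)\le8m^{3/2}\sum_ka_k\big[(3m)^k\theta_k+(2m)^{k/2}\big]. \tag{4.4}$$

*The terms with $r+k\ge\Lambda_3\ell$ contribute at most $32m^{3/2}a_0$ to the right side.*

*Proof.* Let $K$ be smooth. Insert (3.6) into the equality (3.3), and use $D_j(th)\le D_jE^*e^{-th\omega|W_j|/2}$. Lemma 4.2, with $\lambda=\omega|W_j|/2$, bounds the $k$th term by

$$8m^{3/2}a_k\big[(2m)^kE^*|W_j|^{-k}\,E^*\omega^{-k}+(2m)^{k/2}\big].$$

Since $k<j$,

$$E^*|W_j|^{-2k}=\prod_{i=1}^k\big(j(j+3)-4i\big)^{-1}\le(2/j^2)^k.$$

Hence $E^*|W_j|^{-k}\le(\sqrt2/j)^k$, and (4.4) follows.

Any $K$ is a Hausdorff limit of smooth symmetric bodies $K_i$ [22, Sect. 3.4]. Every neighbourhood of a trap for $K$ contains, for large $i$, an infeasible local minimizer for $K_i$. Almost surely all of these are traps, by Lemma 3.1. Fatou's lemma gives $\nu(K)\le\liminf\nu(K_i)$, so (4.4) holds in general.

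The bracket in (4.4) is at most $2n^{3k}$. Thus the last assertion follows from (2.7). □

## 5. The $L_p$ norms with $1<p<\infty$

For these norms, the curvature matrix $R$ has many eigenvalues of moderate size. We show that this makes the second order condition unlikely unless the residual is very small.

**Lemma 5.1.** *Let $s\ge0$, and suppose that $R\succ0$ has at least $m/2$ eigenvalues not less than $\eta>0$. Then*

$$\tilde P\big(M(W-sI,G,R)\succ0\big)\le C\exp\big(-\kappa\min\{m\eta,m\}^{1/2}\big).$$

*Proof.* Take $R$ diagonal, and let $J$ index $k=\lceil m/2\rceil$ of these eigenvalues. If $M\succ0$, then

$$d^TWd+|Gd|^2/\eta>0\quad\text{for all nonzero }d\in\ker G_J. \tag{5.1}$$

On $\ker G_J$ the form $|Gd|^2$ has $r+1$ zero eigenvalues. Its other eigenvalues are those of the Schur complement of $G_JG_J^T$ in $V$. By (D), this complement is distributed as the Gram matrix of the first $k$ rows of an $N\times N$ standard Gaussian matrix, where $N=r+3+k$. Adding the other rows cannot decrease the singular values. So the $i$th smallest eigenvalue of the form is stochastically bounded by the square of the $(i+2)$th smallest singular value of the square matrix.

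Take $i=\lfloor\min\{m\eta,m\}^{1/2}\rfloor$, which we may assume positive. By (C), with probability at least $1-e^{-\kappa i}$ there is an $i$-dimensional subspace of $\ker G_J$, determined by $G$, on which $|Gd|^2\le C\eta|d|^2$. In an orthonormal basis of this subspace, (5.1) requires all $i$ diagonal entries of $W$ to exceed $-C$. They are independent $N(0,2)$ variables, so this has probability at most $e^{-\kappa i}$. □

In the next lemma, and in the upper bounds of Theorem 5.3, the constants may depend on $p$.

**Lemma 5.2.** *For the $L_p$ norm put $\hat R=R/h$. There are $\alpha\in(1,3/2]$ and $\delta\in(0,1/2]$, depending only on $p$, such that*

$$\big(E_ue_k(\hat R)^\alpha\big)^{1/\alpha}\le(Cm)^k(k+1)^{Ck}. \tag{5.2}$$

*Moreover, $\hat R$ has at least $m/2$ eigenvalues not less than $\kappa$, except on a set of $u$ of probability at most $C\exp(-\kappa m^\delta)$.*

*Proof.* Here $h=\|u\|_q$ with $q=p/(p-1)$. Put $v=\sqrt m\,u$, $\zeta=m/\|v\|_q^q$ and $w_i=(q-1)\zeta|v_i|^{q-2}$. Differentiation gives

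$$\nabla^2h/h=\operatorname{diag}(w_i)-(q-1)zz^T/h^2.$$

The eigenvalues of this matrix are zero and those of $\hat R$. They interlace the $w_i$ from below.

Write $u=g/|g|$ with $g$ standard Gaussian. Apply concentration to $|g|$, to $\|g\|_q$, and to the number of $|g_i|$ in $[1/4,4]$. Outside an event of probability $C\exp(-\kappa m^\delta)$, where $\delta=\min\{1/2,2/q\}$, we then have $\|v\|_q^q\le Cm$, and at least $m/2+1$ of the $|v_i|$ lie in $[1/8,8]$. In that case $\kappa\le\zeta\le C$, and interlacing gives the second assertion.

Since $\zeta\le m$ always, for $y\ge1$ we have

$$E_u\zeta^y\le C^y+Cm^ye^{-\kappa m^\delta}\le(Cy)^{Cy}.$$

Choose $1<\alpha<\alpha'\le3/2$ such that $b=\alpha'(q-2)>-1$. Independence of $u$ and $|g|$ gives

$$E_u\prod_{i\le k}|v_i|^b=\frac{(E|g_1|^b)^k}{E(|g|/\sqrt m)^{kb}}\le C^k,$$

because $|g|/\sqrt m\in[1/2,2]$ with probability at least $\kappa$. By Hölder's inequality, $w_1\cdots w_k$ has $L^\alpha$ norm at most $C^k(k+1)^{Ck}$. Summing over the $\binom mk$ such products gives (5.2). □

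**Theorem 5.3.** *Let Assumption 2.1 hold and let $1<p<\infty$. There is a constant $C_p$, depending only on $p$, such that every norm satisfies*

$$\nu_p\le C_p\,n^4\,\nu(K). \tag{5.3}$$

*If $m=n$, then $\nu_p\le C_p\nu_{\rm sol}$, while every norm satisfies $\nu(K)\ge\kappa\nu_{\rm sol}$ with an absolute constant $\kappa>0$.*

*Proof.* The last assertion follows from Lemma 4.1 and (2.9). For the others, substitute $s=th$ in the equality (3.3). Since $|z|\ge h$,

$$\nu_p\le\int_0^\infty e^{-s^2/2}\Phi(s)\,ds,\qquad\Phi(s)=\frac{a_0}{D_{r+1}}E_u\Psi(s\hat R,s).$$

By (3.6), (5.2) and (2.6),

$$\Phi(s)\le a_0\sum_k(Cms)^k(k+1)^{Ck}e^{-\kappa k^2}\le a_0\exp\big(C\log^2(2+ms)\big). \tag{5.4}$$

Similarly, (3.7) and (5.2) bound the $L^\alpha$ norm of $\det_+M$, over $u$ and $\tilde P$ jointly, by $\exp(C\log^2(2+ms))$. Lemmas 5.1 and 5.2 bound the probability that $M\succ0$. Hölder's inequality therefore gives

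$$\Phi(s)\le\frac{a_0}{D_{r+1}}\exp\big(C\log^2(2+ms)-\kappa\min\{ms,m\}^\delta\big).$$

Integrating separately over $s\le1$ and $s\ge1$, we obtain

$$\int_{T/m}^\infty e^{-s^2/2}\Phi(s)\,ds\le\frac{Ca_0}{mD_{r+1}}e^{-\kappa T^\delta},\qquad0\le T\le m. \tag{5.5}$$

For $m=n$, the choice $T=0$ and (2.9) show that $\nu_p\le C\nu_{\rm sol}$.

We now claim that, for all $m$,

$$\nu_p\le Cn^{3/2}a_0. \tag{5.6}$$

This follows from Lemma 4.3 if $r\ge\Lambda_3\ell$ or if $n$ is bounded. Otherwise take $T=\ell^{3/\delta}$. By (2.4), $1/D_{r+1}\le e^{C\ell^2}$, so (5.5) is at most $a_0$ for large $n$. By (5.4), so is the integral over $[0,T/m]$. This proves (5.6), and Lemma 4.1 gives (5.3). □

## 6. The $L_\infty$ and $L_1$ norms

We shall use the ratio

$$\beta_k=\frac{|S^{m-1-k}|}{|S^{m-1}|}=\pi^{-k/2}\frac{\Gamma(m/2)}{\Gamma((m-k)/2)}.$$

It satisfies $\beta_k\le m^{k/2}$ for all $k$, and $\beta_k\ge(\kappa m)^{k/2}$ for $k\le m/2$. The next lemma shows that the faces of the cube nearly attain each of the relevant terms of (4.4).

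**Lemma 6.1.** *Fix $b>0$. If $n$ is sufficiently large and $r+k\le b\ell$, then*

$$\nu_\infty\ge e^{-Cj}m^k\theta_ka_k. \tag{6.1}$$

*Proof.* A $k$-face of $[-1,1]^m$ is specified by its $k$ free coordinates and by the signs of the others. Its volume is $2^k$. For fixed free coordinates, the sets $N_F$ are the orthants of a sphere $S^{m-1-k}$, on which $h=\|u\|_1$.

By the law of large numbers, $h/\sqrt m\to\sqrt{2/\pi}$ in probability on this sphere. So $\sqrt m/2\le h\le\sqrt m$ on at least half of it. Also $|z|^2\le m$. The substitution $s=th$ in (3.5) gives

$$\nu_\infty\ge\frac Z{2\,j!}\binom mk\beta_k\,m^{-k/2}\int_0^1s^ke^{-2s^2}D_j(s)\,ds.$$

Apply (2.3), and keep only $s\le(k+1)/(j\omega)\le1$. The integral is at least

$$D_je^{-2-j/4}e^{-(k+1)}(k+1)^kE^*(j\omega)^{-k-1}\ge D_je^{-Cj}(k+1)^k\theta_k.$$

Since $\binom mk(k+1)^k\ge m^k$, inequality (6.1) follows. □

We can now prove that the $L_\infty$ norm is extremal.

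**Theorem 6.2.** *Under Assumption 2.1 there is an absolute constant $C$ such that every norm on $\mathbb R^m$ satisfies*

$$\nu(K)\le n^C\nu_\infty.$$

*Proof.* For bounded $n$ this follows from Lemmas 4.1 and 4.3, so let $n$ be large. In (4.4), the terms with $r+k\ge\Lambda_3\ell$ contribute at most $32m^{3/2}a_0$. By Lemma 4.1 this is at most $Cn^4\nu_\infty$.

There are $O(\ell)$ other terms. For each of them $j^3\le m$, and so $(2m)^{k/2}\le(3m)^k\theta_k$. By Lemma 6.1, each contributes at most $16m^{3/2}3^ke^{Cj}\nu_\infty$. As $k<j=O(\log n)$, this is at most a fixed power of $n$ times $\nu_\infty$. □

Theorems 5.3 and 6.2 establish (1.3). Our last theorem measures the gap between its two sides.

**Theorem 6.3.** *Under Assumption 2.1, as $n\to\infty$ and uniformly in $2\le m\le n$,*

$$\log_3\frac{\nu_\infty}{\nu_2}=\Big(\ell-\frac r2\Big)_+^2+o(\ell^2),\qquad\log_3\frac{\nu_1}{\nu_2}=\frac14(\ell-r)_+^2+o(\ell^2). \tag{6.2}$$

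*In particular, if $m=n$, then*

$$\frac{\nu_\infty}{\nu_{\rm sol}}=n^{(1+o(1))\log_3n},\qquad\frac{\nu_1}{\nu_{\rm sol}}=n^{(1/4+o(1))\log_3n}. \tag{6.3}$$

*Proof.* By Lemma 4.1 and (5.6), $\log(\nu_2/a_0)=O(\ell)$. We may therefore replace $\nu_2$ by $a_0$ in (6.2). For $r\ge2\ell$, the lower bounds follow from Lemma 4.1. We shall use the identity

$$\max_{y\ge0}\big(\alpha\ell y-ry/2-y^2/4\big)=(\alpha\ell-r/2)_+^2, \tag{6.4}$$

where the maximum is attained at $y=(2\alpha\ell-r)_+$.

For the $L_\infty$ norm, the upper bound follows from Lemma 4.3, (2.8) and (6.4) with $\alpha=1$. If $r<2\ell$, take $k=\lfloor2\ell-r\rfloor$ in Lemma 6.1. Since $\log\theta_k=O(\ell\log\ell)$, this gives the matching lower bound.

The $L_1$ ball has $2^{k+1}\binom m{k+1}$ faces of dimension $k$. Each is a simplex of volume $\sqrt{k+1}/k!$, on which $1/(k+1)\le|z|^2\le1$. Also $m^{-1/2}\le h\le1$. Up to signs and permutations, the normal cone of such a face is

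$$u_1=\dots=u_{k+1}\ge0,\qquad|u_i|\le u_1\quad(i>k+1).$$

Put $\psi(y)=P(|g_1|>y)$ for standard normal $g_1$. Computing the Gaussian measure of this cone within its span, we find

$$\gamma_k:=\binom m{k+1}\frac{|N_F|}{|S^{m-1-k}|}=\binom m{k+1}\sqrt{\frac{k+1}{2\pi}}\int_0^\infty e^{-(k+1)y^2/2}(1-\psi(y))^{m-k-1}dy. \tag{6.5}$$

Let $y_0=\sqrt{2\log n}$. On $[0,y_0]$ use $e^{-y^2/2}\le C(1+y)\psi(y)$ and $\binom m{k+1}\psi^{k+1}(1-\psi)^{m-k-1}\le1$. On $[y_0,\infty)$ use $\binom m{k+1}\le e^{(k+1)y_0^2/2}$. These bounds give $\gamma_k\le(C\ell)^{k+1}$.

Let $\nu^{(k)}$ be the sum of (3.5) over the $k$-faces. Since

$$\int_0^\infty t^ke^{-t^2/(2k+2)}dt\le2\,k!\,(k+1)^{(k+1)/2},$$

we obtain, for every $k$,

$$\nu^{(k)}\le a_k\,m^{k/2}\big(C(k+1)\ell\big)^{k+1}. \tag{6.6}$$

By (2.7), the terms with $r+k\ge\Lambda\ell$ sum to at most $n^Ca_0$, if the constant $\Lambda$ is large enough.

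Now let $r+k=O(\ell)$. Restrict (6.5) to $[y_0,y_0+1/y_0]$, where $\psi\le1/n$. This gives

$$\gamma_k\ge y_0^{-1}\Big(\frac{\kappa m}{(k+1)n}\Big)^{k+1}=3^{-o(\ell^2)}.$$

Restrict (3.5) to $t\le1$, where $D_j(th)\ge D_je^{-2j^{3/2}}$ by (2.3). With the lower bound for $\beta_k$, and with (6.6), we conclude that

$$\nu^{(k)}=a_k\,n^{k/2}\,3^{o(\ell^2)}.$$

The second formula in (6.2) now follows from (2.8) and (6.4) with $\alpha=1/2$. Finally, (6.3) follows from (6.2) and Theorem 5.3. □

## 7. Discussion

Scaling the constraints, or recombining them by a fixed nonsingular matrix, only changes the norm. Under Assumption 2.1 with $m=n$, Theorem 5.3 therefore shows that no such choice, made independently of $c$, reduces the density of traps by more than a constant factor below that of the unscaled Euclidean norm.

The proofs also apply to random polynomials. Let the $c_i$ be independent Kostlan forms of degree $N\ge2$, with covariance $(x^Ty/N)^N$ on the sphere of radius $\sqrt N$ in $\mathbb R^{n+1}$. With Riemannian derivatives, the only change in (2.1) is that $W$ is multiplied by $\mu=(1-1/N)^{1/2}$.

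After $t$ is replaced by $t/\mu$, formulae (3.3) and (3.5) acquire the common factor $\mu^r$, while $|z|^2$ and the shift $th$ are multiplied by $\mu^{-2}\in(1,2]$. The common factor cancels in all ratios. The other change preserves the upper bounds and affects only constants in the lower bounds. Hence Theorems 5.3, 6.2 and 6.3 hold for the expected numbers of traps on the sphere, uniformly in $N$. For $m=n$ the expected number of solutions is $2N^{n/2}$ [23].

Our results concern Gaussian equality constraints, and (6.2)–(6.3) are asymptotic in $n$. They count traps, but do not measure the sets of starting points that lead to them. So they do not give the failure probability of a particular algorithm, and they do not contradict the argument about linearizations in [27]. They show that, in this model, the choice of $L_\infty$ has a cost that the convergence theory does not display: up to a polynomial factor, it creates as many traps as any norm can.
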